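\documentclass[a4paper, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\a}{\mathfrak{a}}
\renewcommand{\b}{\mathfrak{b}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\x}{\mathfrak{x}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\state}{\varphi}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
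\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}

\title[Free Poisson thinning with commuting weights]{A characterization of free Poisson thinning with arbitrary commuting weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\p$ be a positive non-scalar operator, and let $\a_1, \a_2$ be non-zero commuting self-adjoint operators that are jointly free from $\p$, all affiliated with a tracial $W^*$-probability space. We determine when $\p^{1/2}\a_1\p^{1/2}$ and $\p^{1/2}\a_2\p^{1/2}$ are free. No law is prescribed, no moments are assumed, and no further relation between the weights $\a_1, \a_2$ is imposed. There are exactly three families of solutions: a free Poisson variable of rate one with orthogonal weights, the free Lukacs pair, and the reciprocal of the latter. With three or more commuting weights only the first family survives, which gives a converse to the free Craig theorem. For the weights $\b$ and $\unit - \b$, we also remove the assumption that one of the two laws is known from Mukherjee's characterizations of classical and of algebraic free Poisson thinning, under non-degeneracy conditions.
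\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Take a Poisson number $N$ of items and toss a coin for each, to decide whether it is kept. Then the number $S_N$ of items kept is independent of the number $N - S_N$ of items discarded. Mukherjee \cite{Muk} showed that this independence forces the Poisson law on $N$ if the marks are Bernoulli, and the Bernoulli law on integrable marks if $N$ is Poisson. He also found the free counterpart \cite[Theorem~4.4]{Muk}. Suppose that $\p$ and $\b$ are free, and that $\p\b$ and $\p(\unit - \b)$ are free as well. If $\b$ is a non-degenerate Bernoulli variable and $\p$ has positive mean, then $\p$ is free Poisson with rate $1$. If $\p$ is free Poisson with rate $1$, then all moments of $\b$ are equal. The second statement comes from a free version of Craig's theorem \cite{Craig} on quadratic forms, in which the law of $\p$ is again given in advance \cite[Proposition~4.3]{Muk}.

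The same splitting appears in the free versions of Lukacs' theorem \cite{Lukacs}. Szpojankowski and Weso{\l}owski \cite{SW} proved that $\p^{1/2}\b\p^{1/2}$ and $\p^{1/2}(\unit - \b)\p^{1/2}$ are free if $\p$ is free Poisson and $\b$ is a matching free binomial variable. They also characterized this pair, among bounded positive variables, by two regression conditions. Related results are in \cite{BB, Szp}, versions for unbounded variables in \cite{EFS}, and multivariate forms of the Lukacs property in \cite{EHH, ADNS}. In these Lukacs-type results the weights add up to the identity from the outset.

In this article we prescribe neither the laws nor the relation between the weights. Our main result, Theorem~\ref{thm:main}, concerns a positive non-scalar operator $\p$ and non-zero commuting self-adjoint weights $\a_1, \a_2$, jointly free from $\p$. All three are affiliated with a tracial $W^*$-probability space and may be unbounded. For instance, the weights may be two unknown functions of one variable $\b$. The theorem says (loosely stated) that $\p^{1/2}\a_1\p^{1/2}$ and $\p^{1/2}\a_2\p^{1/2}$ are free exactly when, after rescaling, the weights satisfy one of
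\[
    \a_1\a_2 = 0, \qquad \a_1 + \a_2 = \unit, \qquad \a_1^{-1} + \a_2^{-1} = \unit,
\]
and the laws are the corresponding ones listed in Section~\ref{sec:thinning}. In particular, $\p$ or $\p^{-1}$ has to be free Poisson. That these three constructions work is essentially known. That there are no others is, to our knowledge, new even for bounded operators. The nearest classical result we know of is that of James \cite{James}, who determined, under regularity conditions, the size variables that can be independent of the shape of a vector with independent positive coordinates.

The proof computes the trace of a product of two resolvents twice, once from each freeness assumption. The commutativity of the weights then says that a certain differential form is closed, and this reduces to a Pexider equation. Section~\ref{sec:prelim} contains the resolvent computations and the background we need. Section~\ref{sec:characterization} contains the characterization results, and Section~\ref{sec:more} treats three or more components.

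Theorem~\ref{thm:main} uses positivity, whereas \cite[Theorem~4.4]{Muk} is purely algebraic. In that generality we treat only the weights $\b$ and $\unit - \b$, for $\p$ of non-zero mean, but we do so without prescribing either law (Proposition~\ref{prop:algebraic}). Theorem~\ref{thm:classical} does the same in classical probability, for non-constant marks. These two complements are elementary.

\section{Basic tools from free probability}\label{sec:prelim}
We refer to \cite{NS} for freeness, the free cumulants $\kappa_n$, and the Kreweras complement $K$ on $NC(n)$. Except in Section~\ref{sec:algebraic}, $\cA$ is a von Neumann algebra and $\state$ is a faithful normal tracial state. An \emph{operator} is an element of the $*$-algebra of operators affiliated with $\cA$. This algebra contains $L^2(\cA, \state)$, and an element with trivial kernel is invertible in it. Self-adjoint operators commute, or are free, if this is true of the algebras generated by their spectral projections. We write $\rank \a$ for the trace of the support projection of $\a$. For pairs we write $u \cdot v = u_1v_1 + u_2v_2$. The imaginary unit is $\iota$.

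\subsection{Cumulants and words}
If $\p$ is free from $\{\b_1, \ldots, \b_n\}$ in any non-commutative probability space, then \cite[Theorem~14.4]{NS}
\begin{equation}\label{eq:cum}
    \kappa_n(\p\b_1, \ldots, \p\b_n) = \sum_{\pi \in NC(n)} \kappa_\pi[\p, \ldots, \p]\, \kappa_{K(\pi)}[\b_1, \ldots, \b_n].
\end{equation}
A \emph{free Poisson} variable with rate $\lambda > 0$ and jump size $\alpha > 0$ has cumulants $\lambda\alpha^n$. Its rank is $\min(\lambda, 1)$. Let $\lambda_1, \lambda_2 > 0$ with $\lambda = \lambda_1 + \lambda_2 > 1$. A \emph{free binomial} variable with parameters $(\lambda_1, \lambda_2)$ has cumulants $\lambda^{1-n}\kappa_n(\e)$, where $\e$ is a projection of trace $\lambda_1/\lambda$. Its law lives on $[0,1]$, with masses $(1 - \lambda_1)_+$ at $0$ and $(1 - \lambda_2)_+$ at $1$; see \cite[Section~3]{SW}.

A \emph{word} is a product of bounded centered elements taken alternately from two free algebras. For two words $Y_1 \cdots Y_n$ and $Y_m' \cdots Y_1'$ we have \cite[Lemma~5.18]{NS}
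\begin{equation}\label{eq:words}
    \state(Y_1 \cdots Y_n Y_m' \cdots Y_1') = \prod_{j} \state(Y_jY_j')
\end{equation}
if $m = n$ and $Y_j, Y_j'$ come from the same algebra for each $j$. Otherwise the trace is zero. In particular, $\|Y_1 \cdots Y_n\|_2 = \prod_j \|Y_j\|_2$. Hence, if $XY$ is a word with $\|X\|_2\|Y\|_2 < 1$, the series $\sum_{n \ge 0} (XY)^n$ converges in $L^2$, and its sum is the inverse of $\unit - XY$.

\subsection{Analytic transforms}
For a self-adjoint operator $\a$ and $z \notin \R$, put
\[
    \psi_\a(z) = \state\big((\unit - z\a)^{-1}\big) - 1 .
\]
This function determines the law of $\a$ and omits the value $-1$. It is bounded on the imaginary axis, along which it tends to $0$ at $0$ and to $-\rank\a$ at $\infty$. So it is constant only if $\a = 0$.

We use the following facts from \cite{BV}. Let $\Gamma = \{U \in \C : |\operatorname{Re} U| < \im U,\ |U| < \varepsilon\}$ with $\varepsilon$ small, and let $\Gamma^*$ be its reflection in $\R$. The free cumulant transform $C_\a$ is holomorphic on $\Gamma$, and there it satisfies
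\begin{equation}\label{eq:C}
    \psi_\a\Big(\frac{U}{1 + C_\a(U)}\Big) = C_\a(U), \qquad \im \frac{C_\a(U)}{U} \ge 0, \qquad \lim_{U \to 0} C_\a(U) = 0 .
\end{equation}
We extend it to $\Gamma^*$ by reflection. It determines the law and is additive over free summands. It equals $\kappa U$ for the scalar $\kappa$, and $\lambda\alpha U/(1 - \alpha U)$ for a free Poisson variable.

If $\a \neq 0$ is positive, then $\psi_\a$ extends to $\C \setminus [0, \infty)$. It preserves each of the half-planes $\C^\pm$ and maps $(-\infty, 0)$ onto $(-\rank\a, 0)$. On the last interval the $S$-transform is defined by $\psi_\a(sS_\a(s)/(1+s)) = s$. It is positive and non-increasing, and it determines the law. For free positive $\p, \a$, the $S$-transform of $\p^{1/2}\a\p^{1/2}$ is $S_\p S_\a$. If $\rank \a = 1$, then $S_{\a^{-1}}(s) = 1/S_\a(-1-s)$, see \cite{HS}. The free Poisson and free binomial laws have the $S$-transforms
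\[
    \frac{1}{\alpha(\lambda + s)} \qquad \text{and} \qquad \frac{\lambda + s}{\lambda_1 + s}.
\]

For weights of arbitrary sign we need a theorem of Arizmendi, Hasebe and Kitagawa.

\begin{proposition}[{\cite[Theorem~1.3]{AHK}}]\label{prop:sub}
Let $\p \ne 0$ be positive, let $\cc \ne 0$ be self-adjoint and free from $\p$, and let $\x = \p^{1/2}\cc\p^{1/2}$. There are holomorphic maps $\omega : \C^+ \to \C^+$ and $w : \C^+ \to \C \setminus [0, \infty)$ such that, with $s = \psi_\x(z)$,
\[
    s = \psi_\cc(\omega(z)) = \psi_\p(w(z)), \qquad \omega(z)w(z) = \frac{zs}{1+s}.
\]
\end{proposition}

Since $\psi_\p$ has no zeros, it follows that $\x \ne 0$. So $\omega$ and $w$ are not constant.

\subsection{Products of two resolvents}
For bounded operators and small arguments, the next two lemmas are forms of the additivity of Voiculescu's bi-free partial $R$-transform \cite{Voi} and of the multiplicativity of the opposite partial $S$-transform of Huang and Wang \cite{HW}. We need them without moments. As in those papers, we use Haagerup's expansion in centered resolvents \cite{Haa}, and we sum it in $L^2$.

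The \emph{slope} of $U \in \C^2$ with $U_1 \neq 0$ is $U_2/U_1$. Let $\Sigma$ be the real hypersurface of vectors with real slope.

\begin{lemma}\label{lem:add}
Let $\x_1, \x_2$ be free and self-adjoint, and let $\varepsilon$ be small. For $U \in \Gamma^2 \cap \Sigma$ put
\[
    s_i = C_{\x_i}(U_i), \qquad s = s_1 + s_2, \qquad u = \frac{U}{1+s}, \qquad R = (\unit - u_1\x_1 - u_2\x_2)^{-1}.
\]
Then $\state(R) = 1 + s$. Let $t_i, t, v, R'$ be defined in the same way from $V \in (\Gamma^*)^2 \cap \Sigma$, and let $k_i = (s_i - t_i)/(U_i - V_i)$. Then, for some number $L \ne 0$,
\[
    \state((R - \unit)R') = L\, u \cdot k, \qquad \state(R(R' - \unit)) = L\, v \cdot k .
\]
\end{lemma}
\begin{proof}
Put $\zeta_i = U_i/(1 + s_i)$. For small $\varepsilon$, the numbers $u_1, \zeta_1, \zeta_2$ lie in a fixed closed sector of $\C^+$. By \eqref{eq:C}, $(\unit - \zeta_i\x_i)^{-1} = (1 + s_i)(\unit + X_i)$ with $X_i$ bounded and centered. By dominated convergence, $\|X_i\|_2 < 1$ if $\varepsilon$ is small. We have $U_i\x_i(\unit + X_i) = s_i(\unit + X_i) + X_i$, and therefore
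\[
    (\unit + X_1)(1 + s - U_1\x_1 - U_2\x_2)(\unit + X_2) = \unit - X_1X_2 .
\]
Thus $R = (1+s)(\unit + X_2)(\unit - X_1X_2)^{-1}(\unit + X_1)$. In other words, $R/(1+s)$ is $\unit$ plus the sum of all words in $X_1, X_2$, each taken once. This gives $\state(R) = 1+s$.

Let primes refer to $V$, and put $A_i = \state(X_iX_i')$, so that $|A_i| < 1$. By \eqref{eq:words},
\[
    \state(RR') = \frac{(1+s)(1+t)}{D}, \qquad D = \frac{1 - A_1A_2}{(1 + A_1)(1 + A_2)} = \frac{1}{1 + A_1} + \frac{1}{1 + A_2} - 1.
\]
The resolvent identity gives $(1 + s_i)(1 + t_i)(1 + A_i) = (U_i - V_i)/(\zeta_i - \zeta_i')$. Hence
\[
    \frac{1}{1 + A_i} = 1 + s_i - U_ik_i = 1 + t_i - V_ik_i ,
\]
and $D = 1 + s - U \cdot k = 1 + t - V \cdot k$. The claim follows with $L = (1+s)(1+t)/D$.
\end{proof}

Fix a positive $\p \ne 0$ and a self-adjoint $\cc$ free from it. We call $(z, \omega, w)$ \emph{admissible} for $\cc$ if $z$ and $\omega$ lie in the same half-plane $\C^\pm$, $w \notin \R$, and
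\[
    s := \psi_\cc(\omega) = \psi_\p(w), \qquad \omega w = \frac{zs}{1+s}.
\]
To such a triple we attach $R = (\unit - z\p^{1/2}\cc\p^{1/2})^{-1}$ and $g = (\unit - \omega\cc)^{-1}$.

\begin{lemma}\label{lem:mult}
If $(z, \omega, w)$ is admissible for $\cc$, then $\state(R) = 1 + s$. Suppose that $(z', \omega', w')$ is admissible for $\cc'$, with attached operators $R', g'$, and that $\{\cc, \cc'\}$ is free from $\p$. Then, for some number $L'$,
\[
    \state((R - \unit)R') = L' z\, \state(\cc g g'), \qquad \state(R(R' - \unit)) = L' z'\, \state(g \cc' g').
\]
\end{lemma}
\begin{proof}
Put $\gamma = 1 + s$, $\eta = s/\gamma$ and $h = (\unit - w\p)^{-1}$. Since $w \notin \R$, neither $s$ nor $\eta$ is real. Write $g = \gamma(\unit + X)$ and $h = \gamma(\unit + Y)$, with $X, Y$ centered. Then
\begin{equation}\label{eq:gh}
    \omega\cc g = \gamma(\eta + X), \qquad w\p h = \gamma(\eta + Y).
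\end{equation}

We first show that $\|X\|_2\|Y\|_2 < |\eta|$. Multiply \eqref{eq:gh} by $g^*$ and $h^*$, respectively, and take traces. This gives $\eta + \|X\|_2^2 = \alpha\omega$ and $\eta + \|Y\|_2^2 = \beta w$ with $\alpha \in \R$ and $\beta > 0$. So
\[
    \bar\eta\,(\eta + \|X\|_2^2)(\eta + \|Y\|_2^2) = \alpha\beta|\eta|^2 z .
\]
Taking imaginary parts and using $\im\eta = \alpha\im\omega \ne 0$, we get
\[
    |\eta|^2 - \|X\|_2^2\|Y\|_2^2 = \beta|\eta|^2 \im z/\im\omega > 0 .
\]

Therefore $Z = \sum_{n \ge 0}(XY/\eta)^n$ converges in $L^2$. By \eqref{eq:gh},
\[
    g(\unit - z\cc\p)h = gh - \eta^{-1}\gamma^2(\eta + X)(\eta + Y) = \gamma(\unit - XY/\eta),
\]
so that $(\unit - z\cc\p)^{-1} = \gamma^{-1}hZg$. Insert this into $R = \unit + z\p^{1/2}(\unit - z\cc\p)^{-1}\cc\p^{1/2}$, and use $Z(\eta + X) = \eta + ZX(\unit + Y)$. We obtain
\begin{equation}\label{eq:R}
    R = h + \frac{w}{s}\, qTq, \qquad q = \p^{1/2}h, \qquad T = ZX .
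\end{equation}
Here $q$ is bounded, and $T$ is an $L^2$-sum of words that begin and end with $X$. So $\state(Tf) = 0$ for every bounded function $f$ of $\p$. In particular, $\state(R) = \state(h) = 1+s$.

Put $A = \state(XX')$, $B = \state(YY')$ and $M = qq' = \p hh'$. When we multiply \eqref{eq:R} by its primed version, the cross terms have trace zero. Split $M$ into $\state(M)$ and a centered part. Every term of $\state(TMT'M)$ that contains a centered part is, after a cyclic rotation, a sum of traces of words, and so vanishes. By \eqref{eq:words},
\[
    \state(TMT'M) = \state(M)^2\state(TT') = \state(M)^2\, \frac{\eta\eta' A}{\eta\eta' - AB}.
\]
By \eqref{eq:gh} we have
\[
    w\state(M) = \gamma\gamma'(\eta + B), \qquad w'\state(M) = \gamma\gamma'(\eta' + B), \qquad \omega\state(\cc gg') = \gamma\gamma'(\eta + A).
\]
Consequently,
\[
    \frac{\state((R - \unit)R')}{\gamma\gamma'} = \eta + B + \frac{A(\eta + B)(\eta' + B)}{\eta\eta' - AB} = \frac{\eta'(\eta + A)(\eta + B)}{\eta\eta' - AB}.
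\]
Since $\omega w = z\eta$, this is the first identity with
\[
    L' = \frac{\eta\eta'\state(M)}{\gamma\gamma'(\eta\eta' - AB)} .
\]
This number is symmetric in the two triples, so the second identity follows.
\end{proof}

\section{Weighted free Poisson thinning}\label{sec:thinning}
Let $\p$ be positive, and let $\a_1, \a_2$ be commuting self-adjoint operators with $\{\a_1, \a_2\}$ free from $\p$. We call $\a_1, \a_2$ the \emph{weights} and
\[
    \x_i = \p^{1/2}\a_i\p^{1/2}
\]
the \emph{components}. For bounded operators, $(\x_1, \x_2)$ has the same joint moments as the pair $(\p\a_1, \p\a_2)$ used in \cite{Muk}.

We single out three types of triples $(\p, \a_1, \a_2)$. Below, $c_1, c_2$ are non-zero real numbers, the jump sizes are arbitrary, and $\b$ is free binomial with parameters $(\lambda_1, \lambda_2)$.
\begin{enumerate}
    \item[(I)] $\p$ is free Poisson with rate $1$, and $\a_1\a_2 = 0$.
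    \item[(II)] $\p$ is free Poisson with rate $\lambda_1 + \lambda_2 > 1$, and $\a_1 = c_1\b$, $\a_2 = c_2(\unit - \b)$.
    \item[(III)] $\p$ is the inverse of a free Poisson variable with rate $\lambda_1 + \lambda_2$, where $\lambda_1, \lambda_2 \ge 1$, and $\a_1 = c_1\b^{-1}$, $\a_2 = c_2(\unit - \b)^{-1}$.
\end{enumerate}
For bounded weights, type (I) in the next proposition is due to \cite{Muk}. Type (II) is \cite[Theorem~3.2]{SW}.

\begin{proposition}\label{prop:forward}
For a triple of type (I), (II) or (III), the components are free.
\end{proposition}
\begin{proof}
We may take the jump size and $c_1, c_2$ equal to $1$. In type (I) with bounded weights, \eqref{eq:cum} gives $\kappa_n(\p\a_{i_1}, \ldots, \p\a_{i_n}) = \state(\a_{i_1} \cdots \a_{i_n})$, so mixed cumulants vanish. For unbounded weights, replace $\a_i$ by $\a_i 1_{[-m,m]}(\a_i)$. This changes each resolvent of $\x_i$ by a uniformly bounded operator whose rank tends to $0$ as $m \to \infty$. So freeness passes to the limit.

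In type (II), let $\e_1$ be a projection of trace $\lambda_1/\lambda$ and $\e_2 = \unit - \e_1$. The joint cumulants of order $n$ of $(\a_1, \a_2)$ are $\lambda^{1-n}$ times those of $(\e_1, \e_2)$. Since $|\pi| + |K(\pi)| = n+1$, formula \eqref{eq:cum} gives
\begin{equation}\label{eq:typeII}
    \kappa_n(\p\a_{i_1}, \ldots, \p\a_{i_n}) = \lambda\sum_{\pi \in NC(n)} \kappa_{K(\pi)}[\e_{i_1}, \ldots, \e_{i_n}] = \lambda\,\state(\e_{i_1} \cdots \e_{i_n}),
\end{equation}
and again mixed cumulants vanish. In type (III), $\x_1^{-1}$ and $\x_2^{-1}$ are the components of a triple of type (II).
\end{proof}

\begin{remark}
In type (III) with $\lambda_1 = 1$, neither $\a_1$ nor $\x_1$ has a mean. Solutions without moments therefore do occur, and not only in type (I).
\end{remark}

\section{Characterization results}\label{sec:characterization}
\subsection{Classical probability}
In the classical case, a support argument shows that neither law has to be given and that no mean is needed.

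\begin{theorem}\label{thm:classical}
Let $N$ be a non-negative integer-valued random variable with $\P(N = 0) < 1$. Let $X_1, X_2, \ldots$ be non-constant i.i.d.\ real random variables, independent of $N$, and let $S_N = \sum_{i \le N} X_i$. Then $S_N$ and $N - S_N$ are independent if and only if $N$ is Poisson and $X_1$ is Bernoulli.
\end{theorem}
\begin{proof}
Sufficiency is Poisson thinning. Conversely, let $A = S_N$ and $B = N - S_N$ be independent. The variable $e^{2\pi\iota A} = e^{-2\pi\iota B}$ is independent of itself, hence constant. Conditioning on a positive value of $N$ shows that $|\E e^{2\pi\iota X_1}| = 1$, so $X_1$ lives on a coset of $\Z$. Its essential infimum $m$ and supremum $M$ therefore satisfy $M - m \ge 1$.

If $N$ had a largest value $n$, then independence would give
\[
    n = \operatorname{ess\,sup} A + \operatorname{ess\,sup} B \ge nM + n(1 - m) > n .
\]
So $N$ is unbounded. Since $A + B \ge 0$, independence also shows that $A$ and $B$ are bounded below. Hence $nm$ and $n(1 - M)$ are bounded below along a sequence $n \to \infty$. This forces $m \ge 0$ and $M \le 1$, so $X_1$ is Bernoulli with parameter in $(0,1)$. For such marks, independence implies that $N$ is Poisson \cite[Theorem~4.1(a)]{Muk}.
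\end{proof}

\subsection{Free probability}
We come to the main result.

\begin{theorem}\label{thm:main}
Let $\p$ be a positive non-scalar operator and let $\a_1, \a_2$ be non-zero commuting self-adjoint operators, all affiliated with a tracial $W^*$-probability space. Suppose that $\{\a_1, \a_2\}$ is free from $\p$. Then $\p^{1/2}\a_1\p^{1/2}$ and $\p^{1/2}\a_2\p^{1/2}$ are free if and only if $(\p, \a_1, \a_2)$ is of type (I), (II) or (III).
\end{theorem}

In view of Proposition~\ref{prop:forward}, we assume from now on that $\x_1$ and $\x_2$ are free. We prepare the proof with two lemmas.

Neither component is a scalar. Indeed, $\x_i \ne 0$ by Proposition~\ref{prop:sub}. If $\x_i = \kappa \ne 0$, then $\a_i = \kappa\p^{-1}$, so $\p$ is free from itself and hence scalar. For the same reason $\x_1 + \x_2 \ne 0$, since otherwise $\x_1$ would be free from itself.

Write $C_i = C_{\x_i}$ and $\sigma(U) = C_1(U_1) + C_2(U_2)$. For $y \in \Gamma$ put $z(y) = y/(1 + \sigma(y,y))$. Let $\omega_y, w_y$ be the values at $z(y)$ of the maps in Proposition~\ref{prop:sub} for $\cc = \a_1 + \a_2$. By Lemma~\ref{lem:add}, $\psi_\p(w_y) = \sigma(y,y)$. The functions $C_1$, $C_2$, $\sigma(y,y)$ and $w_y$ are holomorphic and non-constant. So we can choose $y_0 \in \Gamma$ with
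\[
    C_1(y_0),\ C_2(y_0),\ \sigma(y_0, y_0) \notin \R, \qquad C_1'(y_0)\,C_2'(y_0)\,\psi_\p'(w_{y_0}) \ne 0 .
\]
Let $F_1, F_2$ be the local inverses of $C_1, C_2$ at $y_0$, and let $\chi$ be the local inverse of $\psi_\p$ at $w_{y_0}$. Put
\[
    F_0(s) = \frac{(1+s)^2\chi(s)}{s}.
\]
Then $\omega_{y}F_0(\sigma(y,y)) = y$ near $y_0$. Moreover, $(s_1, s_2) = (C_1(U_1), C_2(U_2))$ are holomorphic coordinates near $U^0 = (y_0, y_0)$.

\begin{lemma}\label{lem:local}
The map $\Phi(U) = U/F_0(\sigma(U))$ is biholomorphic near $U^0$. If $U \in \Sigma$ is close to $U^0$, has slope $r$, and $s = \sigma(U)$, then $\big(U_1/(1+s),\, U_1/F_0(s),\, \chi(s)\big)$ is admissible for $\a_1 + r\a_2$.
\end{lemma}
\begin{proof}
For $\xi \in \Sigma$ close to $\Phi(U^0) = (\omega_{y_0}, \omega_{y_0})$, with slope $r$, put
\[
    \tilde s = \psi_{\a_1 + r\a_2}(\xi_1), \qquad \tilde U = F_0(\tilde s)\,\xi, \qquad \tilde z = \tilde U_1/(1 + \tilde s).
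\]
These depend continuously on $\xi$. At $\xi = \Phi(U^0)$ they equal $\sigma(U^0)$, $U^0$ and $z(y_0)$. By the definition of $F_0$, the triple $(\tilde z, \xi_1, \chi(\tilde s))$ is admissible for $\a_1 + r\a_2$.

Let $f_r(z) = z(1 + \psi_{\x_1 + r\x_2}(z))$. Lemma~\ref{lem:mult} gives $f_r(\tilde z) = \tilde U_1$. Lemma~\ref{lem:add} gives $f_r\big(\tilde U_1/(1 + \sigma(\tilde U))\big) = \tilde U_1$. Now $f_1(z(y)) = y$, so $f_1'(z(y_0)) \ne 0$. Also $f_r \to f_1$ locally uniformly as $r \to 1$, because $\x_1 + r\x_2 \to \x_1 + \x_2$ in measure. So for $r$ near $1$, $f_r$ is injective on a fixed neighborhood of $z(y_0)$. It follows that $\tilde s = \sigma(\tilde U)$, that is, $\Phi(\tilde U) = \xi$.

On the diagonal $r = 1$, $\tilde U$ is holomorphic in $\xi_1$. So the derivative of $\Phi$ along the diagonal does not vanish at $U^0$. Since $\Phi$ preserves slopes, its Jacobian does not vanish there either. Hence $\Phi$ is locally biholomorphic, it preserves $\Sigma$, and $\tilde U = \Phi^{-1}(\xi)$. This proves the lemma.
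\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $F_0$ is not constant. Then there are real numbers $\alpha_j$, $\beta_j \neq 0$ and $d_j$, with $d_0 = d_1 + d_2$, such that either
\begin{equation}\label{eq:moebius}
    F_j(s) = \alpha_j + \frac{\beta_j}{s + d_j} \qquad (j = 0, 1, 2),
\end{equation}
or
\begin{equation}\label{eq:quadratic}
    F_j(s) = \alpha_j + \beta_j s(d_j - s) \qquad (j = 0, 1, 2).
\end{equation}
\end{lemma}
\begin{proof}
Moving $y_0$ slightly, we may assume that $F_0(\sigma(U^0)) \notin \R$. Choose small discs $D_1$, $D_2$ and $D_0 \supset D_1 + D_2$ around $C_1(y_0)$, $C_2(y_0)$ and $\sigma(U^0)$, such that neither $D_j$ nor $F_j(D_j)$ meets $\R$. On the reflected disc $D_j^*$ put $F_j^*(t) = \overline{F_j(\bar t)}$. On $D_j \times D_j^*$ define the holomorphic functions
\begin{equation}\label{eq:ke}
    k_j(s,t) = \frac{s - t}{F_j(s) - F_j^*(t)} \neq 0, \qquad e_j = \frac{\partial_s k_j}{k_j} = \frac{1}{s-t} - \frac{F_j'(s)}{F_j(s) - F_j^*(t)} .
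\end{equation}
In Steps 1--3, $U_i = F_i(s_i)$, $V_i = F_i^*(t_i)$, $s = s_1 + s_2$ and $t = t_1 + t_2$. The functions $k_i, e_i$ are evaluated at $(s_i, t_i)$ for $i = 1, 2$, and $k_0, e_0$ at $(s,t)$. We write $k = (k_1, k_2)$.

\smallskip\noindent\emph{Step 1: comparing the two computations.}
Let $U, V \in \Sigma$ be close to $U^0$ and $\overline{U^0}$, with different slopes. Put
\[
    \xi = \frac{U}{F_0(s)}, \quad \xi' = \frac{V}{F_0^*(t)}, \quad g = (\unit - \xi_1\a_1 - \xi_2\a_2)^{-1}, \quad g' = (\unit - \xi_1'\a_1 - \xi_2'\a_2)^{-1}.
\]
Each $\a_i$ is a linear combination of $\unit - g^{-1}$ and $\unit - g'^{-1}$, and all these operators commute. So $\a_igg'$ is bounded, locally uniformly in $(U,V)$. Let $m_i = \state(\a_igg')$.

By Lemma~\ref{lem:local} and its complex conjugate, Lemmas~\ref{lem:add} and~\ref{lem:mult} apply to the same pair $R, R'$. They give
\[
    L\,u \cdot k = L'\,u \cdot m, \qquad L\,v \cdot k = L'\,v \cdot m .
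\]
The vectors $u, v$ are linearly independent, so $L'm = Lk \ne 0$. Moreover, $(\xi - \xi') \cdot m = \state(g - g') = s - t \ne 0$. Hence
\begin{equation}\label{eq:m}
    m = \frac{(s-t)\,k}{(\xi - \xi') \cdot k}.
\end{equation}

\smallskip\noindent\emph{Step 2: a closed form.}
Fix $V$, and work near a point $U$ as in Step 1. There
\[
    \Theta = \frac{(s-t)\, k \cdot d\xi}{(\xi - \xi') \cdot k}
\]
is a holomorphic $1$-form in $\xi \in \C^2$. By \eqref{eq:m}, its restriction to $\Sigma$ is $m \cdot d\xi$. Let $\nu$ be the joint law of $(\a_1, \a_2)$ on $\R^2$. For a small closed curve in $\Sigma$, Fubini's theorem gives
\[
    \oint \Theta = \int_{\R^2} \bigg(\oint \frac{a \cdot d\xi}{1 - \xi \cdot a}\bigg) \frac{\nu(da)}{1 - \xi' \cdot a} = 0 .
\]
Indeed, $\xi \cdot a$ is a real multiple of $\xi_1 \notin \R$, so $1 - \xi \cdot a$ avoids $(-\infty, 0]$ and has a logarithm along the curve. Thus $d\Theta$ restricts to zero on $\Sigma$. Write $d\Theta = f\,d\xi_1 \wedge d\xi_2$. In the coordinates $(\xi_1, r)$ on $\Sigma$ we have $d\xi_1 \wedge d\xi_2 = \xi_1\,d\xi_1 \wedge dr \ne 0$. So $f = 0$ at the points of $\Sigma$.

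\smallskip\noindent\emph{Step 3: computing $d\Theta$.}
Put $\delta_i = s_i - t_i$, $\delta = s - t$, $G = F_0(s)$, $W = k \cdot V$ and $W_0 = k_0F_0^*(t)$. Let
\[
    \Xi = k_1\,dU_1 + k_2\,dU_2 - k_0\,dG .
\]
From $k \cdot U = \delta + W$ and $k_0G = \delta + W_0$ we get
\[
    (\xi - \xi') \cdot k = \frac{\delta\,(W_0 - W)}{G\,W_0}, \qquad k \cdot d\xi = \frac{1}{G}\Big(\Xi + (W_0 - W)\frac{dG}{G}\Big).
\]
Therefore
\[
    \Theta = \frac{W_0}{W_0 - W}\,\Xi + W_0\,\frac{dG}{G}.
\]
The last term and the three terms of $\Xi$ each involve only one of the variables $s, s_1, s_2$, so they are closed. Hence $d\Theta$ is a non-zero multiple of $d(W/W_0) \wedge \Xi$. By \eqref{eq:ke}, $k_jF_j' = 1 - (s-t)e_j$ as functions on $D_j \times D_j^*$. This gives
\[
    \Xi = \sum_{i=1}^2 (\delta e_0 - \delta_ie_i)\,ds_i, \qquad W_0\,d\Big(\frac{W}{W_0}\Big) = \sum_{i=1}^2 (k_iV_ie_i - We_0)\,ds_i .
\]
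Expanding the wedge product, we find
\[
    W_0\,d\Big(\frac{W}{W_0}\Big) \wedge \Xi = (k_1V_1\delta_2 - k_2V_2\delta_1)(e_0e_1 + e_0e_2 - e_1e_2)\,ds_1 \wedge ds_2 .
\]
The first factor equals $k_1k_2(V_1U_2 - V_2U_1)$, which is not zero because the slopes differ. By Step 2,
\begin{equation}\label{eq:e}
    e_0(e_1 + e_2) = e_1e_2
\end{equation}
for all $U, V$ as in Step 1. Taking $U_1$, $V_1$ and the two slopes as coordinates, the identity theorem extends \eqref{eq:e} to all $s_i \in D_i$ and $t_i \in D_i^*$.

\smallskip\noindent\emph{Step 4: solving the equation.}
Suppose that $e_i \equiv 0$ for $i = 1$ or $2$. Then $k_i$ does not depend on its first variable. Since $\overline{k_i(s,t)} = k_i(\bar t, \bar s)$, it is a real constant $\kappa$. Then $C_i(U) - \kappa U$ is constant, and the constant is $0$ by \eqref{eq:C}. So $\x_i$ is a scalar, which we have excluded. Thus $e_1e_2 \not\equiv 0$, and $e_0 \not\equiv 0$ by \eqref{eq:e}.

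The meromorphic functions $\ell_j = 1/e_j$ therefore satisfy Pexider's equation
\[
    \ell_1(s_1, t_1) + \ell_2(s_2, t_2) = \ell_0(s_1 + s_2, t_1 + t_2).
\]
Differentiation shows that all three have the same constant gradient. So $\ell_j(s,t) = As + Bt + d_j$, with complex constants and $d_0 = d_1 + d_2$.

Fix $j$, drop it from the notation, and write $\delta = s - t$. By \eqref{eq:ke},
\begin{equation}\label{eq:F}
    \frac{F'(s)}{F(s) - F^*(t)} = \frac{\ell - \delta}{\ell\,\delta}.
\end{equation}
As $F$ is not constant, $\ell \not\equiv \delta$. Taking the logarithmic derivative in $s$, and using \eqref{eq:F} again, we get
\begin{equation}\label{eq:F2}
    \frac{F''(s)}{F'(s)} = \frac{A - 1}{\ell - \delta} - \frac{A + 1}{\ell}.
\end{equation}
The right-hand side cannot depend on $t$. If $\ell$ were a constant multiple of $\delta$, it would equal $-1/(A\delta)$, which does. So $\ell^{-2}$ and $(\ell - \delta)^{-2}$ are linearly independent. Differentiating \eqref{eq:F2} in $t$ then gives
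\[
    (A-1)(B+1) = 0 = (A+1)B .
\]
Thus $(A,B)$ is $(1,0)$ or $(-1,-1)$.

In the first case $F''/F' = -2/(s+d)$, which gives \eqref{eq:moebius}. In the second, $F''/F' = -2/(d - 2s)$, which gives \eqref{eq:quadratic}. In both cases, substitution into \eqref{eq:F} shows that $F^*$ is the same rational function as $F$. So the constants are real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:key}, $F_0$ is a rational function, possibly constant. The identity $w(1 + \psi_\p(w))^2 = \psi_\p(w)F_0(\psi_\p(w))$ holds near $w_{y_0}$, and so on all of $\C \setminus [0, \infty)$. This has two consequences. First,
\begin{equation}\label{eq:Sp}
    (1+s)S_\p(s) = F_0(s), \qquad -\rank\p < s < 0 .
\end{equation}
Second, let $\cc \ne 0$ be a real linear combination of the weights and $\x = \p^{1/2}\cc\p^{1/2}$. Then Proposition~\ref{prop:sub} reads
\begin{equation}\label{eq:global}
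    \omega(z)F_0(s) = z(1+s), \qquad s = \psi_\x(z) = \psi_\cc(\omega(z)).
\end{equation}
Similarly, if $F_i$ is rational for $i = 1, 2$, then $U = F_i(C_i(U))$ on $\Gamma$. By \eqref{eq:C},
\begin{equation}\label{eq:xi}
    z(1 + \psi_{\x_i}(z)) = F_i(\psi_{\x_i}(z)), \qquad z \in \C^+ .
\end{equation}
We may multiply $\p$ by $\kappa > 0$ and $\a_i$ by a real $\kappa_i \ne 0$ without affecting the hypotheses or the three types. In the relations above, this divides $F_0$ by $\kappa$ and $F_i$ by $\kappa\kappa_i$.

\smallskip\noindent\emph{Case 1: $F_0$ is constant.}
By \eqref{eq:Sp} the constant is positive, and we may take it to be $1$. Then $\p$ is free Poisson with rate $1$. By \eqref{eq:global} and \eqref{eq:C}, $\psi_\cc = C_\x$ on $\Gamma$. The freeness of the components now gives $\psi_{\a_1 + \a_2} = \psi_{\a_1} + \psi_{\a_2}$ on $\Gamma$, hence on $\C^+$. Letting the argument tend to $\iota\infty$, we get
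\[
    \nu(a_1 + a_2 \ne 0) = \nu(a_1 \ne 0) + \nu(a_2 \ne 0).
\]
So $\nu(a_1a_2 \ne 0) = 0$, and the triple is of type (I).

\smallskip\noindent\emph{Case 2: \eqref{eq:moebius} holds.}
Letting $U \to 0$ in $(U - \alpha_i)(C_i(U) + d_i) = \beta_i$ gives $\beta_i = -\alpha_id_i$ for $i = 1, 2$. After rescaling the weights, $F_i(s) = s/(s + d_i)$ and $C_i(U) = d_iU/(1 - U)$. By \eqref{eq:C}, $\lambda_i := d_i > 0$. So $\x_1$, $\x_2$ and $\x_1 + \x_2$ are free Poisson with jump size $1$ and rates $\lambda_1$, $\lambda_2$ and $\lambda = d_0$.

Apply \eqref{eq:global} to $\cc = \a_1 + \a_2$, for which $z(1+s) = s/(s + \lambda)$. Since $\omega(\cdot)$ is not constant, we find that $s = \psi_\cc(\omega)$ satisfies
\[
    \omega\,(\alpha_0(s + \lambda) + \beta_0) = s, \qquad \omega \in \C^+ .
\]
As $\psi_\cc$ is bounded on the imaginary axis, $\alpha_0 \ne 0$. Put $\theta = \lambda + \beta_0/\alpha_0 \ne \lambda$. Then
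\[
    F_0(s) = \alpha_0\,\frac{s + \theta}{s + \lambda}, \qquad \psi_\cc(\omega) = \frac{\theta\alpha_0\omega}{1 - \alpha_0\omega}.
\]
Hence $\theta = \rank\cc \in (0,1]$, and $\cc$ has the law $(1 - \theta)\delta_0 + \theta\delta_{\alpha_0}$. By \eqref{eq:Sp}, $\alpha_0 > 0$. Rescaling $\p$ and the weights reciprocally, we take $\alpha_0 = 1$.

Next apply \eqref{eq:global} to $\a_1$. It shows that $s = \psi_{\a_1}(\omega)$ satisfies $\omega(s + \theta)(s + \lambda_1) = s(s + \lambda)$ on $\C^+$. The discriminant of this quadratic equation in $s$ is
\[
    \Delta(\omega) = (\theta - \lambda_1)^2\omega^2 + 2\big(2\theta\lambda_1 - \lambda(\theta + \lambda_1)\big)\omega + \lambda^2 .
\]
It is the square of a holomorphic function on $\C^+$, so it has no simple zero there. The discriminant of $\Delta$ equals $16\,\theta\lambda_1\lambda_2(\lambda - \theta)$, and therefore $\lambda > \theta$. It follows that
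\[
    \min(\lambda, 1) = \rank(\x_1 + \x_2) \le \rank\cc = \theta < \lambda .
\]
This forces $\lambda > 1$ and $\theta = 1$. Thus $\a_1 + \a_2 = \unit$, and $S_\p(s) = 1/(\lambda + s)$ by \eqref{eq:Sp}. In particular $\p$ is invertible, so $\a_1 = \p^{-1/2}\x_1\p^{-1/2}$ is positive. Finally, $S_{\a_1} = S_{\x_1}/S_\p = (\lambda + s)/(\lambda_1 + s)$. The triple is of type (II).

\smallskip\noindent\emph{Case 3: \eqref{eq:quadratic} holds.}
Letting $U \to 0$ gives $\alpha_1 = \alpha_2 = 0$. After rescaling the weights, $U = C_i(U)(d_i - C_i(U))$. If $d_i \ne 0$, then $C_i(U)/U = d_i^{-1} + d_i^{-3}U + O(U^2)$. So $d_i \ge 0$ by \eqref{eq:C}. Put $\lambda_i = d_i + 1$ and $\lambda = \lambda_1 + \lambda_2$.

By \eqref{eq:xi}, $s = \psi_{\x_i}(z)$ solves $s^2 + (z - d_i)s + z = 0$. The inverse of a free Poisson variable with rate $\lambda_i$ and jump size $1$ has the $S$-transform $d_i - s$, so its $\psi$-transform solves the same equation. Two distinct holomorphic solutions would add up to $d_i - z$, which is unbounded on the imaginary axis. So $\x_i$ is the inverse of such a free Poisson variable.

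In particular, $\x_i$ is positive with rank $1$. Hence $\p$ has rank $1$, and $\a_i$ is positive with rank $1$. By \eqref{eq:Sp},
\[
    S_{\a_1}(s) = \frac{(1+s)(d_1 - s)}{F_0(s)}, \qquad -1 < s < 0 .
\]
A positive non-increasing function cannot tend to $0$ at the left endpoint, so $F_0(-1) = 0$. The roots of $F_0$ add up to $d_0 = \lambda - 2$, which gives $F_0(s) = \beta_0(1+s)(\lambda - 1 - s)$. By \eqref{eq:Sp}, $\beta_0 > 0$, and as before we take $\beta_0 = 1$. Then $\p^{-1}$ is free Poisson with rate $\lambda$ and jump size $1$. So is
\[
    \x_1^{-1} + \x_2^{-1} = \p^{-1/2}(\a_1^{-1} + \a_2^{-1})\p^{-1/2}.
\]
Dividing $S$-transforms, we get $\a_1^{-1} + \a_2^{-1} = \unit$ and $S_{\a_1^{-1}}(s) = (\lambda + s)/(\lambda_1 + s)$. The triple is of type (III).
\end{proof}

\begin{remark}
The theorem fails without commutativity. Take three free variables: $\q$ free Poisson with rate $\lambda > 1$ and jump size $1$, $\p$ free binomial with parameters $(1, \lambda - 1)$, and a non-trivial projection $\e_1$. Let $\e_2 = \unit - \e_1$ and $\a_i = \q^{1/2}\e_i\q^{1/2}$. The operator $\tilde\p = \q^{1/2}\p\q^{1/2}$ has the $S$-transform $1/(1+s)$, so it is free Poisson with rate $1$. The components have the same joint moments as $(\tilde\p\e_1, \tilde\p\e_2)$, and are therefore free. Yet neither $\p$ nor $\p^{-1}$ is free Poisson.
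\end{remark}

\subsection{Complementary weights without positivity}\label{sec:algebraic}
The following is a cumulant form of the characterization in \cite{SW}. It holds in the setting of \cite[Theorem~4.4]{Muk}.

\begin{proposition}\label{prop:algebraic}
Let $\p, \b$ be free in an arbitrary non-commutative probability space, with $\alpha = \state(\p) \ne 0$ and $\beta = \state(\b)$. Let $\e$ be an idempotent of mean $\beta$ in some such space.
\begin{enumerate}
    \item[(a)] If $\beta \notin \{0,1\}$, then $\p\b$ and $\p(\unit - \b)$ are free if and only if, for some $\rho \in \C$,
    \[
        \kappa_n(\p) = \alpha^n\rho^{n-1}, \qquad \kappa_n(\b) = \rho^{n-1}\kappa_n(\e) \qquad (n \ge 2).
    \]
    \item[(b)] If $\beta \in \{0,1\}$, they are free if and only if all moments of $\b$ equal $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\alpha = 1$. Write $x = \p\b$ and $y = \p(\unit - \b)$.

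(a) For the stated cumulants, the computation \eqref{eq:typeII} goes through with the factor $\rho^{n-1}$ in place of $\lambda$. So the mixed cumulants of $x, y$ vanish.

Conversely, let $\rho = \kappa_2(\p)$. By \eqref{eq:cum}, $0 = \kappa_2(x,y) = \rho\beta(1 - \beta) - \kappa_2(\b)$, which settles $n = 2$. Let $n \ge 3$, and suppose that the formulas hold in lower orders. Let $\epsilon_\p$ and $\epsilon_\b$ be the deviations of $\kappa_n(\p)$ and $\kappa_n(\b)$ from the stated values. They enter \eqref{eq:cum} only through the largest and the smallest partition. Without them the mixed cumulants would vanish. Hence
\begin{align*}
    0 &= \kappa_n(x, \ldots, x, y) = \beta^{n-1}(1 - \beta)\epsilon_\p - \epsilon_\b, \\
    0 &= \kappa_n(x, \ldots, x, y, y) = \beta^{n-2}(1 - \beta)^2\epsilon_\p + \epsilon_\b .
\end{align*}
The sum is $\beta^{n-2}(1 - \beta)\epsilon_\p$, so $\epsilon_\p = \epsilon_\b = 0$.

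(b) By symmetry let $\beta = 0$. If $\kappa_j(\b) = 0$ for $j < n$, then \eqref{eq:cum} gives $\kappa_n(x, \ldots, x, y) = -\kappa_n(\b)$. So freeness implies that all cumulants of $\b$ vanish. The converse is immediate from \eqref{eq:cum}.
\end{proof}

In (a), prescribing a Bernoulli law for $\b$, or a free Poisson law of rate $1$ for $\p$, gives $\rho = 1$. Together with (b), this recovers the algebraic conclusions of \cite[Theorem~4.4]{Muk}. It also shrinks the infinite exceptional set of means in \cite[Proposition~4.5]{Muk} to $\{0,1\}$ when $\state(\p) \ne 0$.

\subsection{Implications for the asymptotic version of Craig's theorem}
Theorem~\ref{thm:main} identifies the limits for which two commuting quadratic functions of a random matrix become free. Convergence below is that of joint moments under the expected normalized trace.

\begin{proposition}\label{prop:matrix}
Let $\bX_n$ be real $n \times n$ random matrices, and let $\bC_{1,n}, \bC_{2,n}$ be symmetric deterministic matrices. Suppose that $(\bX_n\bX_n^\top, \bC_{1,n}, \bC_{2,n})$ converges to a triple $(\p, \a_1, \a_2)$ of bounded operators satisfying the hypotheses of Theorem~\ref{thm:main}. Then $\bX_n^\top\bC_{1,n}\bX_n$ and $\bX_n^\top\bC_{2,n}\bX_n$ are asymptotically free if and only if the triple is of type (I), (II) or (III).
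\end{proposition}
\begin{proof}
By cyclicity of the trace, the two matrices converge jointly to $(\x_1, \x_2)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Thinning into more than two components}\label{sec:more}
With three or more weights, only orthogonality remains. The law of $\p$, which is a hypothesis in the free Craig theorem of \cite{Muk}, becomes part of the conclusion.

\begin{theorem}\label{thm:many}
Let $k \ge 3$. In the setting of Theorem~\ref{thm:main}, let $\p$ be positive and non-scalar, and let $\a_1, \ldots, \a_k$ be non-zero commuting self-adjoint operators, jointly free from $\p$. The following are equivalent.
\begin{enumerate}
    \item[(i)] The operators $\x_i = \p^{1/2}\a_i\p^{1/2}$ are pairwise free.
    \item[(ii)] They are free.
    \item[(iii)] $\p$ is free Poisson with rate $1$, and $\a_i\a_j = 0$ for all $i \ne j$.
\end{enumerate}
\end{theorem}
\begin{proof}
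The proof of Proposition~\ref{prop:forward} for type (I) works for any number of weights, so (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). By Theorem~\ref{thm:main}, each triple $(\p, \a_i, \a_j)$ with $i \ne j$ is of one of the three types. The function $S_\p$ determines the type, so it is the same for all pairs.

Suppose that it is (II). Then the components are bounded and non-scalar, and
\[
    \p = \x_1/c_1 + \x_2/c_2 = \x_1/c_1' + \x_3/c_3'
\]
with non-zero constants. So $\x_2$ is a linear combination of $\x_1$ and $\x_3$, each of which is uncorrelated with $\x_2$. Then $\x_2$ has variance zero, a contradiction. Type (III) is excluded by the same argument applied to $\p^{-1}$ and the $\x_i^{-1}$. This leaves type (I).
\end{proof}

\end{document}
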